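# THE NUMBER OF TOLERANCE POINTS NEEDED IN SEMIALGEBRAIC DESIGN CENTERING, TOLERANCING AND TUNING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider minimax design centering problems with smooth semialgebraic data, in which $n$ design parameters and $t$ tuning parameters range over compact convex sets and the specifications are convex in the tuning. If they are also, separately, convex in the design, then some subset of the tolerance set of dimension at most $q^*=\lceil tn/(t+1)\rceil$ determines the optimal value. This Helly-type bound is best possible.

For $1\le t\le n$, the number of tolerance points needed to obtain the value within $\delta$ then has worst-case order exactly $\delta^{-(q^*+t)/2}$. Without convexity in the design the order is $\delta^{-(n+t)/2}$, and quadratic growth at the solution lowers the best exponent to $(q^*+t)/4$. We also find the worst-case iteration count of Polak's constraint dropping scheme, for exact subproblem solutions and a semialgebraic choice of worst cases.

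## 1. Introduction

A designer who allows for tolerances and for tuning after manufacture must control the function

$$\psi_E(x)=\max_{\varepsilon\in E}\chi(x,\varepsilon),\qquad \chi(x,\varepsilon)=\min_{\tau\in T}\ \max_{1\le k\le m}\zeta^k(x,\varepsilon,\tau). \tag{1}$$

Here $x\in X\subset\mathbb R^n$ is the nominal design, $\varepsilon$ ranges over a tolerance set $E$ of dimension $d$, and $\tau\in T\subset\mathbb R^t$ is the tuning. We study the problem of obtaining the best worst-case margin,

$$v(E)=\min_{x\in X}\psi_E(x). \tag{2}$$

This is the problem of Polak [1] with an additional variable $x^0$ as the cost and with the constraint $\psi_E(x)\le x^0$.

Polak replaces $E$ by finite subsets and gives each retained point its own copy of the tuning variables. The same decomposition is used in process design [3], in two-stage robust optimization [4], and in semi-infinite programming with existence constraints [5]. Each retained point enlarges the nonlinear program to be solved, and for this reason [1] drops points by the scheme of [2]. The limit of all such schemes is set by

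$$N(\delta)=\min\{\,|F| : F\subset E \text{ finite and nonempty},\ v(F)\ge v(E)-\delta\,\}. \tag{3}$$

Without tuning, this number is well understood. If the specifications are convex in $x$, then $N(\delta)\le n+1$ by Helly's theorem [6]. For smooth nonconvex specifications, suitable grids give $O(\delta^{-d/2})$ [7].

Tuning invalidates both arguments, because minimization over $\tau$ can create concave kinks in $\chi$. Helly's bound survives under joint convexity in $(x,\tau)$, but this fails even for the product of a design parameter and a tuning parameter. The best general estimate known to us is $O(\delta^{-\min\{d,n\}})$, which follows from the Lipschitz covering arguments of [8] and [9, Theorems 5 and 6].

In this paper we determine the exponents for smooth semialgebraic data and compact convex $X$ and $T$. Let

$$q^*=\Big\lceil \frac{tn}{t+1}\Big\rceil,\qquad \rho(q)=\frac{q+\min\{q,t\}}2. \tag{4}$$

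For $t\ge1$, the least exponents $\beta$ such that $N(\delta)=O(\delta^{-\beta})$ for every problem in a class are as follows.

| Specifications | Least exponent |
|---|---|
| convex in $\tau$ | $\rho(\min\{d,n\})$ |
| convex in $\tau$ and, separately, in $x$ | $\rho(\min\{d,q^*\})$ |
| convex in $\tau$, with quadratic growth of $\psi_E$ and $d$ unrestricted | $\rho(q^*)/2$ |

Each lower bound comes from a fixed problem with one polynomial specification, and holds however the points are chosen. Thus a single tuning parameter turns Helly's bound $n+1$ into a power of $1/\delta$ with exponent about $n/4$, even when the specification is affine in the design and affine in the tuning.

The main step is Theorem 1, which bounds the *dimension* of a set that determines the value, where Helly's theorem bounds its cardinality. Its proof combines a dimension count with the fixed point argument for variational inequalities [10], in Robinson's normal map form [11], and with an average over thresholds like that in the Lovász extension [12]. The passage to finite sets uses the Yomdin–Gromov parametrization and the familiar device of rounding to a vertex of a polytope (cf. [13]).

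Section 5 treats the master algorithm of [1]. The Appendix gives the corresponding results for its subalgorithm, which discretizes $T$.

## 2. Reduction of the Tolerance Set

We assume throughout that $X$, $E$ and $T$ are nonempty, compact and semialgebraic, that $X$ and $T$ are convex, and that the $\zeta^k$ are semialgebraic and three times continuously differentiable near $X\times E\times T$. Polynomial specifications qualify, as do rational ones without poles on this set. The following hypotheses are invoked as needed.

**(H1)** Each $\zeta^k(x,\varepsilon,\cdot)$ is convex on $T$, for all $x\in X$, $\varepsilon\in E$.

**(H2)** Each $\zeta^k(\cdot,\varepsilon,\tau)$ is convex on $X$, for all $\varepsilon\in E$, $\tau\in T$.

**(H3)** There exist $\hat x\in X$ and $\gamma>0$ such that $\psi_E(x)\ge v(E)+\gamma\|x-\hat x\|^2$ on $X$.

Constants may depend on the problem, but not on $\delta\in(0,1]$. We use four standard facts. See [14] for the first three and [15,16] for the last.

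**(S1)** A point can be selected semialgebraically from each nonempty member of a semialgebraic family of sets.

**(S2)** Semialgebraic maps do not raise dimension. For such a map, the set of points whose fibers have dimension $s$ is semialgebraic, and, if it is nonempty, the dimension of its preimage exceeds its own by $s$. Also, $\dim(\bar A\setminus A)<\dim A$ for nonempty semialgebraic $A$.

**(S3)** Given a semialgebraic map $e$ on a compact semialgebraic set $X$, there are a finite simplicial complex $\mathcal K$ and a semialgebraic homeomorphism $H:|\mathcal K|\to X$ such that $e\circ H$ is continuous on each open simplex.

**(S4)** A bounded semialgebraic set of dimension at most $q$ is the union of the images of finitely many $C^3$ maps on $(0,1)^q$ whose partial derivatives of orders one to three are bounded by 1.

Say that a set or map has *complexity* at most $D$ if it is described by at most $D$ polynomials of degree at most $D$ in at most $D$ variables. Objects obtained by first-order definitions, (S1) and (S3) have complexity bounded in terms of that of the input. For (S3) this follows from Hardt's triviality theorem [14, Ch. 9]. The number of maps in (S4) is bounded in terms of the complexity and the radius of a ball containing the set.

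By (S1), we fix a semialgebraic map $e:X\to E$ such that

$$\chi(x,e(x))=\psi_E(x). \tag{5}$$

**Theorem 1:** Suppose that (H1) and (H2) hold. Then there is a compact semialgebraic set $E^*\subset E$ with $\dim E^*\le q^*$ and $v(E^*)=v(E)$. Its complexity is bounded in terms of that of the data.

**Proof:** We may assume that $v(E)=0$. For each $r\in(0,1)$ we construct a set $E_r$ of dimension at most $q^*$ which nearly has the required property. We then let $r\to0$.

*Step 1: Rounding the design.* Apply (S3) to $e$. Represent each point of $|\mathcal K|$ by its barycentric coordinates $b=(b_u)$, indexed by the vertices and rescaled so that $\max_u b_u=1$. At most $n+1$ coordinates are nonzero. For $x=H(b)$ and $\theta\in[0,r)$, define

$$b^\theta_u=\begin{cases}0,& b_u\le\theta,\\ \max\{b_u,r\},& b_u>\theta,\end{cases}\qquad x^\theta=H(b^\theta). \tag{6}$$

This is well defined, since the support does not grow and the largest coordinate remains 1. Let $j(x)\in\{0,\dots,n\}$ be the number of coordinates of $b$ in $(0,r)$. For $j=j(x)$, list them as $\theta_1\le\dots\le\theta_j$, and put $\theta_0=0$, $\theta_{j+1}=r$. The rounding has three properties.

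(i) The point $x^\theta$ is constant for $\theta\in[\theta_i,\theta_{i+1})$. By uniform continuity of $H$, we have $\|x^\theta-x\|\le\omega(r)$, where $\omega(r)\to0$ as $r\to0$.

(ii) The set $\{x^\theta: j(x)=j,\ 0\le\theta<r\}$ has dimension at most $n-j$. Indeed, of the at most $n+1$ nonzero coordinates of $b$, one equals 1, and $j$ others become either $0$ or $r$.

(iii) If $x_l\to x$, and $\theta>0$ is not a coordinate of $b$, then $x_l^\theta\to x^\theta$ and $e(x_l^\theta)\to e(x^\theta)$. Indeed, the rounded coordinate vectors converge, and for large $l$ they have the same support as $b^\theta$. They therefore lie in the same open simplex.

*Step 2: The set $E_r$.* For $x\in X$ and $\tau\in T$, put

$$g(x,\tau)=\sum_k\lambda_k\nabla_x\zeta^k(x,e(x),\tau),$$

where the weights $\lambda_k$ sum to 1 and are proportional to $\max\{0,\zeta^k(x,e(x),\tau)+r\}$. These numbers sum to at least $r$, because $\chi(x,e(x))\ge0$. Thus $g$ depends continuously on $(x,e(x),\tau)$, and it is bounded independently of $r$. By (H2),

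$$\max_k\zeta^k(z,e(x),\tau)\ge-r+\langle g(x,\tau),z-x\rangle\quad\text{for all } z\in X. \tag{7}$$

Let $P$ be the nearest point projection onto $X$. For $y\in\mathbb R^n$ such that $x=P(y)$ has $j(x)=j$, and for $\tau_0,\dots,\tau_j\in T$, define

$$G_j(y,\tau_0,\dots,\tau_j)=y-x+\sum_{i=0}^j\frac{\theta_{i+1}-\theta_i}{r}\,g(x^{\theta_i},\tau_i). \tag{8}$$

This is a semialgebraic map into $\mathbb R^n$ from a set of dimension at most $n+(j+1)t$. By (S2), its fiber over $c$ has dimension at most $(j+1)t$ for all $c$ outside a set of dimension less than $n$. Choose $c=c(r)$, with $\|c\|\le r$, which has this property for every $j$. The construction is semialgebraic jointly in $r$, so by (S1) we may take $c(\cdot)$ semialgebraic.

Let $E_{r,j}$ consist of the points $e(x^{\theta_i})$, $0\le i\le j$, arising from elements of $G_j^{-1}(c)$, and let $E_r=\bigcup_jE_{r,j}$. The choice of $c$ gives one bound on the dimension, and (ii) gives another:

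$$\dim E_{r,j}\le\min\{(j+1)t,\ n-j\}\le\frac{(j+1)t+t(n-j)}{t+1}=\frac{t(n+1)}{t+1}. \tag{9}$$

The integer part of the last number is $q^*$. Hence $\dim E_r\le q^*$.

*Step 3: The value of $E_r$.* Fix $z\in X$. Let $\tau(\varepsilon)$ minimize $\max_k\zeta^k(z,\varepsilon,\tau)+r\|\tau\|^2$ over $T$. By (H1) the minimizer is unique, and it is therefore continuous in $\varepsilon$. By (iii) and dominated convergence,

$$W(x)=\frac1r\int_0^r g\big(x^\theta,\tau(e(x^\theta))\big)\,d\theta$$

is continuous on $X$. The continuous map $y\mapsto P(y)-W(P(y))+c$ has bounded range, so it has a fixed point $y$ by Brouwer's theorem.

Put $x=P(y)$, $j=j(x)$ and $\tau_i=\tau(e(x^{\theta_i}))$. The fixed point equation says that $G_j(y,\tau_0,\dots,\tau_j)=c$. Consequently every $e(x^{\theta_i})$ belongs to $E_r$.

Since $\langle y-x,z-x\rangle\le0$, we have $\langle W(x),z-x\rangle\ge\langle c,z-x\rangle$. Hence, for some $i$,

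$$\langle g(x^{\theta_i},\tau_i),z-x\rangle\ge-r\operatorname{diam}X.$$

Using the definition of $\tau_i$, then (7) at $x^{\theta_i}$, and then (i), we obtain

$$\chi(z,e(x^{\theta_i}))\ge\max_k\zeta^k(z,e(x^{\theta_i}),\tau_i)-r\max_{\tau\in T}\|\tau\|^2\ge-C(r+\omega(r)). \tag{10}$$

*Step 4: The limit.* The set $A=\{(r,\varepsilon):0<r<1,\ \varepsilon\in E_r\}$ is semialgebraic, of dimension at most $q^*+1$. Let $E^*=\{\varepsilon:(0,\varepsilon)\in\bar A\}$. This is a compact subset of $E$. Since $\{0\}\times E^*\subset\bar A\setminus A$, its dimension is at most $q^*$.

By (10) and compactness, for every $z\in X$ there is an $\varepsilon\in E^*$ with $\chi(z,\varepsilon)\ge0$. Thus $v(E^*)\ge0$, and the reverse inequality follows from $E^*\subset E$. Finally, $E^*$ was obtained by first-order definitions, (S1) and (S3), which gives the complexity bound. □

## 3. Discretization of the Reduced Set

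A uniform grid of accuracy $\delta$ on a set of dimension $q$ has about $\delta^{-q}$ points. We can do better because, under (H1), each kink of $\chi$ involves at most $t$ directions.

**Proposition 1:** Let $U$ be convex, and let the functions $f^k(u,\tau)$ be convex and differentiable in $\tau\in T$. Suppose that $f^k$ and $\nabla_\tau f^k$ are $C^2$ in $u$, with uniformly bounded first and second derivatives. Put $\mu(u)=\min_{\tau\in T}\max_kf^k(u,\tau)$. Then for each $\bar u\in U$ there are a vector $a$ and a matrix $B$ with $t$ rows, both of norm at most $C_1$, such that

$$\mu(u)\ge\mu(\bar u)+\langle a,u-\bar u\rangle-\|B(u-\bar u)\|-C_1\|u-\bar u\|^2\quad\text{for all }u\in U. \tag{11}$$

The constant $C_1$ depends only on the derivative bounds, the dimensions and $\operatorname{diam}T$.

**Proof:** By the minimax theorem, there are a convex combination $f$ of the $f^k$ and a minimizer $\bar\tau$ of $f(\bar u,\cdot)$ on $T$ such that $f(\bar u,\bar\tau)=\mu(\bar u)$. In particular, $\langle\nabla_\tau f(\bar u,\bar\tau),\tau-\bar\tau\rangle\ge0$ on $T$. Hence, for all $u$ and $\tau$,

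$$\begin{aligned}\max_kf^k(u,\tau)&\ge f(u,\bar\tau)+\langle\nabla_\tau f(u,\bar\tau),\tau-\bar\tau\rangle\\&\ge f(u,\bar\tau)-(\operatorname{diam}T)\,\|\nabla_\tau f(u,\bar\tau)-\nabla_\tau f(\bar u,\bar\tau)\|.\end{aligned}$$

Taylor expansion of $f(\cdot,\bar\tau)$ and $\nabla_\tau f(\cdot,\bar\tau)$ at $\bar u$ gives (11). □

Applying this with $u=x$, and using (S1), we obtain under (H1) bounded semialgebraic maps $a(\cdot)$ and $B(\cdot)$ such that, for all $x,z\in X$,

$$\chi(z,e(x))\ge\psi_E(x)+\langle a(x),z-x\rangle-\|B(x)(z-x)\|-C_1\|z-x\|^2. \tag{12}$$

**Proposition 2:** Suppose that (H1) holds, and let $F\subset E$ be nonempty, compact and semialgebraic, with $\dim F\le q$. Then some $F_\delta\subset F$ with at most $C\delta^{-\rho(q)}$ points satisfies $\psi_{F_\delta}\ge\psi_F-\delta$ on $X$. The constant depends only on the dimensions, the complexity of $F$, bounds on $F$ and $T$, and bounds on the derivatives of the $\zeta^k$ up to order three.

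**Proof:** Apply (S4) to $F$. Each resulting map extends to a $C^2$ map $\phi:[0,1]^q\to F$. Let $1/h$ be a positive integer. Let $\Gamma\subset[0,1]^q$ consist of the points whose coordinates are all multiples of $h^2$ and, with at most $t$ exceptions, multiples of $h$. Then $|\Gamma|=O(h^{-q-\min\{q,t\}})$.

Fix $x$, $\phi$ and $\bar u\in[0,1]^q$, and apply Proposition 1 to $\mu(u)=\chi(x,\phi(u))$. Let $Q$ be a closed cell of the grid of mesh $h$ which contains $\bar u$. Choose a vertex $u'$ of the polytope

$$\{u\in Q: B(u-\bar u)=0\}$$

at which $\langle a,u\rangle$ is largest. Then $\langle a,u'-\bar u\rangle\ge0$. Since $B$ has $t$ rows, at most $t$ coordinates of $u'$ lie strictly between their bounds in $Q$. Rounding these to multiples of $h^2$ gives a point $u\in\Gamma$, and (11) yields $\mu(u)\ge\mu(\bar u)-Ch^2$.

Take $h$ of order $\sqrt\delta$, and let $F_\delta$ be the union of the sets $\phi(\Gamma)$. □

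**Theorem 2:** Suppose that (H1) holds.

(a) $N(\delta)=O(\delta^{-\rho(\min\{d,n\})})$.

(b) If (H2) holds, then $N(\delta)=O(\delta^{-\rho(\min\{d,q^*\})})$.

(c) If (H3) holds and $t\ge1$, then $N(\delta)=O(\delta^{-\rho(q^*)/2})$. Hypothesis (H2) is not needed here.

**Proof:** For (a), apply Proposition 2 to the closure of $e(X)$. For (b), apply it to $E^*$.

For (c), we use (b) locally at each scale. Assume that $v(E)=0$, $\hat x=0$ and $\operatorname{diam}X>0$. Fix $\eta\in(0,1/8]$ such that $4C_1\eta^2\le\gamma/32$, with $C_1$ as in (12). For $0<R\le\operatorname{diam}X$, cover $\{z\in X:\|z\|\le R\}$ by closed balls of radius $\eta R$ centered in this set. Their number can be bounded independently of $R$.

For each such ball $D$, consider the auxiliary problem with the following data:

- the design set is $R^{-1}(X\cap D)$;
- the tolerance set is the closure of $\{(x/R,a(x),B(x)):x\in X\cap D\}$;
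- the tuning set is the unit ball of $\mathbb R^t$;
- the single specification, at design $z'$ and tolerance $(x',a,B)$, is $\langle a+B^{\mathsf T}\tau,z'-x'\rangle$.

This problem satisfies (H1) and (H2). Its value is nonnegative, as we see by taking $x'=z'$. Its sets, derivatives and complexity are bounded independently of $R$ and $D$. By Theorem 1 and Proposition 2, some $O(R^{-\rho(q^*)})$ of its tolerance points give a value of at least $-\gamma R/64$. After a small perturbation, these points come from points $x\in X\cap D$ and give a value of at least $-\gamma R/32$.

By (12), for each $z\in X\cap D$ one of these points $x$ satisfies

$$\chi(z,e(x))\ge\psi_E(x)-\gamma R^2/16. \tag{13}$$

The right side is always at least $-\gamma R^2/16$. If $\|z\|\ge R/2$, then $\|x\|\ge R/4$, and the right side is nonnegative by (H3).

Collect the points $e(x)$ for all the balls and for $R=2^{-i}\operatorname{diam}X$, $i=0,1,\dots$, ending with the first $R$ for which $\gamma R^2/16\le\delta$. The resulting set has value at least $-\delta$. Its cardinality is bounded by a geometric sum of order $\delta^{-\rho(q^*)/2}$. □

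## 4. Sharpness of the Bounds

**Theorem 3:** Let $n,t\ge1$. In each case below there are a problem with one polynomial specification, with $X$ and $T$ boxes, and a constant $c>0$, such that the stated bound holds for all small $\delta$.

(a) For $1\le q\le n$: the specification is affine in $\tau$, $d=q$, and $N(\delta)\ge c\delta^{-\rho(q)}$.

(b) For $1\le q\le q^*$: the specification is affine in $\tau$ and affine in $x$, $d=q$, and $N(\delta)\ge c\delta^{-\rho(q)}$. Moreover, every compact $F\subset E$ with $v(F)=v(E)$ contains a cube of dimension $q$.

(c) For $\beta<\rho(q^*)/2$: (H1), (H2) and (H3) hold, and $N(\delta)\ge c\delta^{-\beta}$.

**Proof:** Let $T=[-1,1]^t$ and $s=\min\{q,t\}$. Design variables that are not mentioned are fixed at zero.

For (a), let $X=E=[0,1]^q$ and

$$\zeta(x,\varepsilon,\tau)=\sum_{i\le s}\tau_i(x_i-\varepsilon_i)-\|x-\varepsilon\|^2. \tag{14}$$

Then $\chi(x,\varepsilon)=-\sum_{i\le s}|x_i-\varepsilon_i|-\|x-\varepsilon\|^2$, so $\psi_E\equiv0$. Each set $\{x:\chi(x,\varepsilon)\ge-\delta\}$ has volume $O(\delta^{s+(q-s)/2})$. If $v(F)\ge-\delta$, these sets, for $\varepsilon\in F$, cover $X$. This proves (a).

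For (b) and (c), we construct several functions whose sum is zero, each having at most $t$ directions of negative curvature. Tuning supplies the negative curvature, and the tolerance points are forced to resolve the positive curvature.

Let $\nu=\lceil q/t\rceil$. Since $q\le t(n+1)/(t+1)$, we have $q+\nu-1\le n$. Partition $\{1,\dots,q\}$ into blocks $I_1,\dots,I_\nu$ of size at most $t$, with $|I_1|=s$, and let $\pi(i)$ be the position of $i$ in its block. Put $\sigma_{li}=1-\nu$ if $i\in I_l$, and $\sigma_{li}=1$ otherwise. Thus $\sum_l\sigma_{li}=0$.

The design is $x=(z,w_2,\dots,w_\nu)$, with $z\in[0,1]^q$ and $|w_l|\le\nu q+1$. We write $w_1=-\sum_{l\ge2}w_l$. Fix an integer $p\ge1$, and let

$$\ell(y,b)=\frac{(p+1)by-b^{p+1}}p,\qquad D(y,b)=y^{1+1/p}-\ell(y,b).$$

The function $\ell(\cdot,b)$ is the tangent to $y^{1+1/p}$ at $y=b^p$. Hence $0\le D(y,b)\le2|y-b^p|$ for $y,b\in[0,1]$.

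Let $E=\{1,\dots,\nu\}\times[0,1]^q$. For $\kappa\in\{0,1\}$, define

$$\zeta(x,(l,b),\tau)=\kappa\|x\|^2+w_l+\sum_i\sigma_{li}\,\ell(z_i,b_i)+2\nu\sum_{i\in I_l}\tau_{\pi(i)}(z_i-b_i^p). \tag{15}$$

Interpolation in $l$ makes this a single polynomial. It is affine in $\tau$ and convex in $x$, and it is affine in $x$ when $\kappa=0$.

Put $f_l(x)=w_l+\sum_i\sigma_{li}z_i^{1+1/p}$. Minimizing over $\tau$ and using the upper bound on $D$ for $i\in I_l$, we obtain

$$\chi(x,(l,b))\le\kappa\|x\|^2+f_l(x)-\sum_{i\notin I_l}D(z_i,b_i)-2\sum_{i\in I_l}|z_i-b_i^p|, \tag{16}$$

with equality when $b_i^p=z_i$ for all $i$. Therefore $\psi_E=\kappa\|x\|^2+\max_lf_l$. Since $\sum_lf_l=0$, we have $\psi_E(x)\ge\kappa\|x\|^2$ and $\psi_E(0)=0$. Thus $v(E)=0$, and (H3) holds when $\kappa=1$.

Now let $F$ be compact, with $v(F)\ge-\delta$. Set $R=1$ if $\kappa=0$, and $R=c_0\sqrt\delta$ if $\kappa=1$. For each $z\in[0,R]^q$, choose $w_2,\dots,w_\nu$ so that $f_l(x)=-2\delta$ for $l\ge2$. Then $f_1(x)=2(\nu-1)\delta$ and $|w_l|\le\nu qR+2\delta$ for $l\ge2$. If $c_0$ and $\delta$ are small, then $x\in X$ and $\kappa\|x\|^2\le\delta/2$.

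By (16), every tolerance point with $l\ge2$ has $\chi<-\delta$ at this design. Hence $F$ contains a point $(1,b)$ such that

$$\sum_{i\notin I_1}D(z_i,b_i)+2\sum_{i\in I_1}|z_i-b_i^p|\le2\nu\delta. \tag{17}$$

On $(0,R]$, the function $D(\cdot,b_i)$ is nonnegative and has second derivative at least $R^{1/p-1}/p$. For a given $b$, (17) therefore confines each of the $q-s$ coordinates outside $I_1$ to an interval of length $O((\delta R^{1-1/p})^{1/2})$. It confines each of the other $s$ coordinates to an interval of length $O(\delta)$. Comparing volumes gives

$$|F|\ge c\Big(\frac R\delta\Big)^{s}\Big(\frac{R^{1+1/p}}\delta\Big)^{(q-s)/2}. \tag{18}$$

For $\kappa=0$ and $p=1$, this is the bound in (b). If $v(F)=0$, then letting $\delta\to0$ in (17) shows that $F\supset\{1\}\times[0,1]^q$.

For $\kappa=1$ and $q=q^*$, the exponent in (18) is $\rho(q^*)/2-(q^*-s)/(4p)$. Taking $p$ large proves (c). □

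Adding tolerance coordinates on which $\zeta$ does not depend gives the same bounds for every $d\ge q$. This establishes the table in Section 1.

**Remark 1:** The tolerance set in (15) can be made a box, at the price of raising $d$. Label the vertices of $[0,1]^\nu$ with the values of $l$, using each value at least once. Interpolate (15) multiaffinely in $\lambda\in[0,1]^\nu$, and subtract $A\sum_i\lambda_i(1-\lambda_i)$. For large $A$, moving $\lambda$ to a nearest vertex never decreases the specification. Hence $\psi_E$ and $N(\delta)$ are unchanged.

**Remark 2:** Hypothesis (H1) cannot be omitted, even for $t=1$. Let $X=E=[0,1]^n$ and $\zeta=\langle u(\tau),x-\varepsilon\rangle$, where $u$ is a polynomial curve on $T=[-1,1]$ passing through the coordinate unit vectors and their negatives. Then $\psi_E\equiv0$ and $\chi\le-\|x-\varepsilon\|_\infty$. Thus $N(\delta)\ge(2\delta)^{-n}$, and no proper compact subset of $E$ has the same value as $E$.

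## 5. The Master Algorithm

For problem (2), Master Algorithm 2 of [1] takes the following form. We stop it at accuracy $\delta$, and we assume that worst cases are selected by a semialgebraic rule $e$, as in (5). Choosing the lexicographically smallest maximizer is one such rule.

*Step 0:* Choose a finite nonempty $E_0\subset E$, and set $i=0$.

*Step 1:* Find a global minimizer $x_i$ of $\psi_{E_i}$ on $X$. Put $\Delta_i=\psi_E(x_i)-v(E_i)$.

*Step 2:* If $\Delta_i\le\delta$, stop.

*Step 3:* Put $E_{i+1}=\{e(x_j):j\le i,\ \Delta_j>\delta_{ij}\}$, increase $i$ by one, and return to Step 1.

The thresholds suggested in [1] are

$$\delta_{ij}=M\big[(1+j)^{-1/L}-(1+i)^{-1/L}\big],\qquad j\le i, \tag{19}$$

with $M$ large and $L\ge10$. For $M=0$, no generated point is dropped. Let $I(\delta)$ be the stopping index. Since $\Delta_i\ge v(E)-v(E_i)$, the final set contains at least $N(\delta)$ points.

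**Proposition 3:** Suppose that (H1) holds. Any sequence $\{z_j\}$ in $X$ satisfying

$$\chi(z_{j'},e(z_j))\le\psi_E(z_{j'})-\delta\quad\text{for all } j<j' \tag{20}$$

has at most $C_2\delta^{-\rho(n)}$ terms.

**Proof:** Apply (S4) to the bounded set $\{(x,\psi_E(x),a(x),B(x)):x\in X\}$, which has dimension at most $n$. Let $u,u'\in(0,1)^n$ correspond, under one of the resulting maps, to $x,x'\in X$. By (12) and Taylor expansion in $u$,

$$0\le\psi_E(x')-\chi(x',e(x))\le\langle\alpha(u),u'-u\rangle+\|S(u)(u'-u)\|+C\|u'-u\|^2.$$

Here $\alpha(u)$ is a vector, and $S(u)=B(x(u))\,\partial x/\partial u$ is a bounded Lipschitz matrix function of rank at most $s=\min\{n,t\}$.

Letting $u'$ approach $u$ from opposite directions shows that $|\langle\alpha(u),y\rangle|\le\|S(u)y\|$ for all $y$. Hence

$$\psi_E(x')-\chi(x',e(x))\le2\|S(u)(u'-u)\|+C\|u'-u\|^2. \tag{21}$$

Divide the cube into cells of side $h$. Divide the cell with center $u_0$ into $O(h^{-s})$ parts, on each of which $S(u_0)u$ varies by at most $h^2$. For $u,u'$ in the same part, the right side of (21) is $O(h^2)$. It is less than $\delta$ for a suitable $h$ of order $\sqrt\delta$. Each of the $O(h^{-n-s})$ parts then accounts for at most one term of the sequence. □

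**Theorem 4:** Suppose that (H1) holds, and write $\rho=\rho(n)$. For $M=0$, we have $I(\delta)=O(\delta^{-\rho})$. For fixed $M,L>0$,

$$I(\delta)=O(\delta^{-\beta}),\qquad\beta=\max\Big\{\rho,\ \frac{(\rho+1)L}{L+1}\Big\}. \tag{22}$$

For problem (14) with $q=n$, every run attains these orders.

**Proof:** If $e(x_j)\in E_{j'}$, then

$$\chi(x_{j'},e(x_j))\le\psi_E(x_{j'})-\Delta_{j'}. \tag{23}$$

Let $J=\lceil C_2\delta^{-\rho}\rceil$, and let $i_0\ge0$ be the least integer for which $(M/L)J(1+i_0)^{-1-1/L}\le\delta$. Then $\delta_{ij}\le\delta$ whenever $i_0\le j\le i\le i_0+J$. If the algorithm had not stopped by iteration $i_0+J$, none of the points generated in this range would have been dropped within it. By (23), the corresponding $J+1$ iterates would contradict Proposition 3. Thus $I(\delta)\le i_0+J$, which proves both upper bounds.

Now consider (14), and write $I(\delta)=i+1$. By Theorem 3, at least $c\delta^{-\rho}$ indices $j\le i$ satisfy $\Delta_j>\delta_{ij}$. In particular, $I(\delta)\ge c\delta^{-\rho}$.

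Since $\delta_{ij}$ is nondecreasing in $i$, each of these points has been retained ever since it was generated. By (23) and Proposition 3, at most $C_2(A\delta)^{-\rho}$ of them have $\Delta_j>A\delta$. Fix $A$ so that $C_2A^{-\rho}\le c/2$. For small $\delta$, some retained index then satisfies both $\Delta_j\le A\delta$ and $i-j\ge(c/3)\delta^{-\rho}$. Consequently,

$$A\delta>\delta_{ij}\ge\frac ML(i-j)(1+i)^{-1-1/L}\ge\frac{cM}{3L}\,\delta^{-\rho}I(\delta)^{-1-1/L}.$$

For $M>0$, this gives the remaining lower bound. □

Thus the thresholds (19) raise the worst-case iteration exponent exactly when $L>\rho(n)$. On problem (14), they do not lower the order of the final number of retained points.

## 6. Conclusion

For semialgebraic problems that are separately convex in design and tuning, the finite set in Helly's theorem is replaced by a set of dimension $\lceil tn/(t+1)\rceil$, and no smaller dimension suffices in general. This gives the exact worst-case number of tolerance points, up to constant factors. It also gives the best exponent for problems with convex tuning and quadratic growth, whether or not they are convex in the design. No rule for selecting or dropping points can improve these exponents.

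The results concern accuracy in the optimal value, and they do not address the computation of stationary points. Parts (b) and (c) of Theorem 2 assert that small sets exist. We have not shown that the master algorithm finds sets of those sizes.

## APPENDIX

### THE NUMBER OF TUNING POINTS

Subalgorithm 1 of [1] evaluates $\psi_E(x)$ by replacing $T$ with a finite subset. Restricting the tuning to finitely many values is now called finite adaptability [17]. With one specification that is affine in $\varepsilon$, a number of values bounded in terms of the dimension suffices; see [18], and [19] for extensions. Our results give the rates for $m$ specifications.

Fix $x$. We now assume that $E\subset\mathbb R^{n_\varepsilon}$ is convex, and we drop the convexity of $T$. The other standing assumptions remain in force. Let $N'(\delta)$ be the least cardinality of a set $T'\subset T$ such that

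$$\max_{\varepsilon\in E}\min_{\tau\in T'}\max_k\zeta^k(x,\varepsilon,\tau)\le\psi_E(x)+\delta.$$

**Theorem A1:** We have

$$N'(\delta)=O\big(\delta^{-(q+\min\{q,m-1\})/2}\big), \tag{A1}$$

with $q=\min\{\dim T,n_\varepsilon\}$. If the $\zeta^k$ are concave in $\varepsilon$, then (A1) holds with

$$q=\min\{\dim T,\ \lceil(m-1)n_\varepsilon/m\rceil\}.$$

For $m\ge2$, both orders are attained by polynomial specifications. In the second case these can be taken affine in $\varepsilon$.

**Proof:** Let $\Sigma$ be the simplex of weights on $m$ indices, regarded as a subset of $\mathbb R^{m-1}$. Then

$$-\psi_E(x)=\min_{\varepsilon\in E}\ \max_{\tau\in T}\ \min_{\lambda\in\Sigma}\Big(-\sum_k\lambda_k\zeta^k(x,\varepsilon,\tau)\Big). \tag{A2}$$

This is problem (2), with $\varepsilon$ as the design, $\tau$ as the tolerance and $\lambda$ as the tuning. Hypothesis (H1) holds automatically, and concavity in $\varepsilon$ gives (H2). The upper bounds follow from Theorem 2(a,b).

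For sharpness, take the problems of Theorem 3(a,b) with $t=m-1$, and replace their tuning box by a simplex containing it. This can only decrease $\chi$. It leaves $\psi_E$ unchanged, since the coefficient of the tuning vanishes at the maximizers exhibited in that proof. The lower bounds therefore persist. The specification is affine in the tuning, so its minimum over the simplex is attained at one of the $m$ vertices. The negatives of its values at these vertices are the required $m$ specifications in (A2). □

## REFERENCES

[1] E. Polak, "An Implementable Algorithm for the Optimal Design Centering, Tolerancing and Tuning Problem," Memo. UCB/ERL M79/33, University of California, Berkeley, revised February 1980.

[2] C. Gonzaga and E. Polak, "On Constraint Dropping Schemes and Optimality Functions for a Class of Outer Approximations Algorithms," SIAM J. Control Optim., vol. 17, 1979.

[3] K. P. Halemane and I. E. Grossmann, "Optimal Process Design under Uncertainty," AIChE J., vol. 29, 1983.

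[4] B. Zeng and L. Zhao, "Solving Two-Stage Robust Optimization Problems Using a Column-and-Constraint Generation Method," Oper. Res. Lett., vol. 41, 2013.

[5] H. Djelassi and A. Mitsos, "Global Solution of Semi-infinite Programs with Existence Constraints," J. Optim. Theory Appl., vol. 188, 2021.

[6] V. L. Levin, "Application of E. Helly's Theorem to Convex Programming, Problems of Best Approximation and Related Questions," Math. USSR Sbornik, vol. 8, 1969.

[7] G. Still, "Discretization in Semi-infinite Programming: The Rate of Convergence," Math. Programming, vol. 91, 2001.

[8] A. Mutapcic and S. Boyd, "Cutting-Set Methods for Robust Convex Optimization with Pessimizing Oracles," Optim. Methods Softw., vol. 24, 2009.

[9] E. M. Turan, J. Jäschke and R. Kannan, "Optimality-Based Discretization Methods for the Global Optimization of Nonconvex Semi-Infinite Programs," arXiv:2303.00219v1, 2023.

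[10] P. Hartman and G. Stampacchia, "On Some Non-linear Elliptic Differential-Functional Equations," Acta Math., vol. 115, 1966.

[11] S. M. Robinson, "Normal Maps Induced by Linear Transformations," Math. Oper. Res., vol. 17, 1992.

[12] L. Lovász, "Submodular Functions and Convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.

[13] J. Beck and T. Fiala, "'Integer-Making' Theorems," Discrete Appl. Math., vol. 3, 1981.

[14] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[15] D. Burguet, "A Proof of Yomdin–Gromov's Algebraic Lemma," Israel J. Math., vol. 168, 2008.

[16] J. Pila and A. J. Wilkie, "The Rational Points of a Definable Set," Duke Math. J., vol. 133, 2006.

[17] D. Bertsimas and C. Caramanis, "Finite Adaptability in Multistage Linear Optimization," IEEE Trans. Automat. Control, vol. 55, 2010.

[18] G. A. Hanasusanto, D. Kuhn and W. Wiesemann, "K-Adaptability in Two-Stage Robust Binary Programming," Oper. Res., vol. 63, 2015.

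[19] J. Kurtz, "Bounding the Optimal Number of Policies for Robust K-Adaptability," arXiv:2409.12630, 2024.
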